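# Undecidability of Convex Interpolation and Robust Optimization under Interval Bounds on the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust optimization problems whose objective is an unknown convex function, not necessarily quadratic, with entrywise interval bounds on its Hessian and finitely many observed values. We prove that this description of uncertainty is universal. Take any compact convex family of convex quadratics that vanish at the origin, defined by a computable list of linear inequalities. With rational bounds and exact rational observations in sufficiently many variables, the restrictions of the admissible functions to a cube can be made to form exactly this family. Consequently, for one fixed large dimension, fixed bounds, and fixed observation points, consistency of the observed values is undecidable, no semialgebraic interpolation conditions exist, and the unique robust solution can be noncomputable. When the observations are strictly feasible intervals, the robust problem can be solved to any accuracy, but comparing a worst-case cost with a rational number remains undecidable.

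**Key Words.** Robust optimization, convex interpolation, interval matrices, semidefiniteness constraints, Whitney extension, undecidability.

## 1. Introduction

This paper concerns optimization with an objective that is known to be convex and whose second derivatives are known only up to intervals. We show that finitely many observations of the objective can make the robust version of such a problem algorithmically unsolvable.

Let $\mathcal S^n$ denote the symmetric $n\times n$ matrices and $\mathcal S^n_+$ the positive-semidefinite ones. Given $Q^L,Q^U\in\mathcal S^n$, put

$$\mathcal Y^Q:=\{Q\in\mathcal S^n:\ Q^L\le Q\le Q^U,\ Q\succeq0\},\tag{1}$$

where $\le$ is understood entrywise. Halldórsson and Tütüncü (Ref. 1), working in the framework of Ben-Tal and Nemirovski (Ref. 2), gave a polynomial interior-point method for

$$\min_{x\in\mathcal X}\ \max_{c^L\le c\le c^U,\ Q\in\mathcal Y^Q}\phi(x,c,Q),\qquad \phi(x,c,Q):=c^Tx+(1/2)x^TQx,\tag{2}$$

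with $\mathcal X$ a polytope. Besides portfolio selection, they proposed this model for uncertain costs that are convex for economic reasons, such as diseconomies of scale.

Such costs need not be quadratic, and at first sight this makes no difference. If $F(0)=0$ and $\nabla^2F\in\mathcal Y^Q$ everywhere, then

$$F(x)=\phi\Big(x,\ \nabla F(0),\ 2\int_0^1(1-t)\nabla^2F(tx)\,dt\Big),\tag{3}$$

and the matrix in (3) lies in $\mathcal Y^Q$. Hence (2) already protects against every such function with $c^L\le\nabla F(0)\le c^U$. The real restriction in (2) is that the cost has been measured at one point only. We ask what happens when it has been measured at several points.

For neighboring models, the answer is favorable. If only convexity is assumed, the worst-case cost of a decision is the value of a linear program; see Ref. 3, Section 6.5.5, and Ref. 4 for related models. If the Hessian is bounded in the semidefinite order, $\mu I\preceq\nabla^2F\preceq LI$, the interpolation theorem of Taylor, Hendrickx, and Glineur (Ref. 5) gives a convex program with one quadratic constraint for each ordered pair of points. Exact pairwise conditions are also known without convexity (Refs. 6 and 7). One might expect a semidefinite program, perhaps a large one, to play the same role for (1).

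Our main result, Theorem 3.3, shows that this is impossible, and identifies what can occur instead. A nonempty compact convex set of pairs $(c,Q)$, with $Q\succeq0$, arises by restricting the admissible functions of some rational model to a lower-dimensional cube if and only if a program can list linear inequalities that define it. The models that we construct have exact observations, and their bounds satisfy the assumptions of Ref. 1: $Q^L<Q^U$, and $\mathcal Y^Q$ has nonempty interior. Undecidability and noncomputability follow for one fixed large dimension and one fixed choice of the bounds.

The closest earlier work lies in three directions. Fefferman and Klartag (Ref. 8) compute the least $C^m$ norm of an interpolant up to a factor depending on $m$ and the dimension, and Fefferman (Ref. 9) reaches the factor $1+\epsilon$ for prescribed jets. Ahmadi and Hall (Ref. 10) prove that testing convexity of a cubic polynomial over a box is NP-hard. Interpolation by submodular set functions, a finite problem with sign constraints on second differences, is studied in Refs. 11 and 12. We borrow from that subject the standard observation that a monotone increment is constant between two points where it takes the same value. We know of no earlier undecidability result for interpolation of finite data under bounds on derivatives.

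The encoding of Turing machines by affine maps is due to Moore (Ref. 13); see also Ref. 14. Undecidable convex sets occur in extremal graph theory (Ref. 15), and our characterization resembles that of Ref. 16 in symbolic dynamics. The new step is to make the pointwise condition $\nabla^2F\in\mathcal Y^Q$ enforce functional equations with affine changes of the argument. This step uses both the intervals and the semidefiniteness in (1).

Section 2 formulates the model and introduces two auxiliary kinds of systems. Section 3 contains the construction and the main theorem. Section 4 draws the consequences for robust optimization, including the strictly feasible case, and Section 5 closes with comments.

## 2. Problem Formulation

A *model* consists of rational matrices $Q^L<Q^U$ in $\mathcal S^n$, rational points $z_1,\dots,z_m\in\mathbb R^n$, and rational numbers $v_j^L\le v_j^U$. We always require that $\mathcal Y^Q$ have nonempty interior and that the $z_j$ span $\mathbb R^n$ affinely. The uncertainty set is

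$$\mathcal Y:=\{F\in C^{1,1}(\mathbb R^n):\ \nabla^2F\in\mathcal Y^Q\text{ a.e.},\ \ v_j^L\le F(z_j)\le v_j^U\text{ for all }j\},\tag{4}$$

where $C^{1,1}$ denotes the functions with Lipschitz gradient. The observations are *exact* if $v_j^L=v_j^U$ for all $j$. When $\mathcal Y\ne\emptyset$, the robust problem over a nonempty rational polytope $\mathcal X$ is

$$\min_{x\in\mathcal X}f(x),\qquad f(x):=\max_{F\in\mathcal Y}F(x).\tag{5}$$

Algorithms are Turing machines that receive the rational data exactly. We write $e_i$ for the unit vectors and $|\cdot|$ for the Euclidean norm.

**2.1. Outer Approximation.** The condition on the Hessian can be expressed by linear inequalities among function values.

**Lemma 2.1.** A function $F:\mathbb R^n\to\mathbb R$ is $C^{1,1}$ with $\nabla^2F\in\mathcal Y^Q$ a.e. if and only if it is convex and, for all $z,i,j$ and all $s,t>0$,

$$Q^L_{ij}\,st\le F(z+se_i+te_j)-F(z+se_i)-F(z+te_j)+F(z)\le Q^U_{ij}\,st.\tag{6}$$

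**Proof.** For smooth $F$, integrate $\partial_i\partial_jF$ to obtain (6), and let $s,t\to0$ for the converse. Since $\mathcal Y^Q$ is compact and convex, both properties are preserved by mollification and by locally uniform limits. □

**Definition 2.1.** A compact convex set is *effective* if it is the solution set of a finite or infinite list of nonstrict rational linear inequalities printed by some program.

**Lemma 2.2.** From a model, one can compute a constant $C$ such that $|F(z)|\le C(1+|z|^2)$ and $|\nabla F(z)|\le C(1+|z|)$ for all $F\in\mathcal Y$. Given also rational points $x^1,\dots,x^\nu$, one can compute a decreasing sequence of rational polytopes whose intersection is
$$\{(F(x^1),\dots,F(x^\nu)):F\in\mathcal Y\}.$$
In particular, this set is effective.

**Proof.** Each $F\in\mathcal Y$ differs from its tangent plane at $0$ by at most a known multiple of $|z|^2$. Since the $z_j$ span $\mathbb R^n$ affinely, the observations bound the coefficients of this plane. This gives $C$.

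Regard the values $F(z)$, $z\in\mathbb Q^n$, as variables confined to the intervals $|F(z)|\le C(1+|z|^2)$. List the observations and all rational instances of (6) and of the convexity inequality. A solution of the whole list is locally bounded and convex on $\mathbb Q^n$, hence locally Lipschitz. By Lemma 2.1, it extends to a member of $\mathcal Y$. Project the solution set of the first $i$ inequalities onto the $\nu$ selected variables. This gives a computable rational polytope. By compactness of the product of the intervals, these polytopes intersect in the stated set. □

**2.2. Auxiliary Systems.** We will pass from Turing machines to models through two kinds of systems. All their data are rational.

Let $q(\xi):=|\xi|^2/2$ on $\mathbb R^d$, and let $B$ be a closed cube centered at $0$. A *convexity system* on $B$ has unknown functions $u_1,\dots,u_p$ and the known function $u_0=q$. It consists of finitely many conditions of the forms

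$$\sum_{j=0}^pa_ju_j\ \text{ is convex},\tag{7a}$$

$$\sum_{j=1}^pa_ju_j\ge0,\tag{7b}$$

$$u_j(\xi^*)=v^*,\qquad j\ge1,\ \xi^*\in B.\tag{7c}$$

A *solution* is a tuple of $C^{1,1}$ functions that satisfies the conditions on $B$. A *global solution* is a tuple of $C^2$ functions that satisfies them on all of $\mathbb R^d$.

A *substitution system* has unknown functions $w_1,\dots,w_p$ of $\ell$ variables, all vanishing at $0$. It consists of finitely many conditions of the forms

$$\sum_ia_iw_{j_i}(T_is)\ge0\quad\text{for all }s\in R,\tag{8a}$$

$$\sum_ia_iw_{j_i}(x^i)=v^*.\tag{8b}$$

Here, $R$ is a compact box, and each $T_i:\mathbb R^\ell\to\mathbb R^\ell$ is an affine map that has a zero. Functions and conditions in fewer than $\ell$ variables are included by ignoring the extra arguments and padding the maps with zeros.

We read the term $w_j(x^i)$ in (8b) as $w_j(Ts)$, with $Ts=s+x^i$ and $R=\{0\}$. Choose a rational zero $s_T$ of every map $T$ that occurs. Fix a closed cube $W$ centered at $0$ whose interior contains $[0,1]^\ell$, all the $s_T$, all the boxes $R$, and their images under the corresponding maps. A *solution* is a tuple of continuous functions on $\operatorname{int}W$ that satisfies the conditions.

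A nonempty family of solutions is *regular* if it has the following properties:

- Its members are defined and $C^2$ on $\mathbb R^\ell$, with $w_1$ convex.
- Their Hessians on $\mathbb R^\ell$ and their gradients at $0$ are uniformly bounded.
- They satisfy each condition (8a) on a fixed neighborhood of its box.

**2.3. Rigidity from Finitely Many Values.** The next two lemmas turn finitely many observations into identities on open sets.

**Lemma 2.3.** Let a continuous function on $B$ be convex in each variable separately. If it vanishes at the vertices and at the center of $B$, then it vanishes on $B$.

**Proof.** Separate convexity makes the function nonpositive. A nonpositive convex function on a segment that vanishes at an interior point vanishes on the segment. Start at the center and change one coordinate at a time. □

**Lemma 2.4.** Let $O$ be a closed cube centered at $0$ whose circumscribed ball lies in $\operatorname{int}B$. Let $K$ be a subspace, and let $\Pi$ be the orthogonal projector onto $K^\perp$. Suppose that $g,u\in C^{1,1}(B)$ and $\Lambda>0$ satisfy the following conditions:

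(i) the functions $g$, $q-g$, and $\Lambda g\pm u$ are convex;

(ii) $g(\xi)=|\Pi\xi|^2/2$ at $\xi=0$, and at $\xi=\Pi\zeta$ and $\xi=\zeta-\Pi\zeta$ for every vertex $\zeta$ of $O$.

Then, the derivative of $u$ in each direction of $K$ is constant on $\operatorname{int}O$.

**Proof.** Put $\bar g=q-g$. Convexity gives $g\le0$ on $(I-\Pi)O$, and also $g(\xi)+g(-\xi)\ge0$. Hence $g=0$ on $(I-\Pi)O$. Likewise, $\bar g=0$ on $\Pi O$. The vector $\nabla g(0)=-\nabla\bar g(0)$ is therefore orthogonal to both $K$ and $K^\perp$, so it is zero. Thus $g,\bar g\ge0$, and their gradients vanish on the respective sets.

Convexity of $\bar g$ implies
$$g(\xi'+\eta)\le g(\xi')+\nabla g(\xi')^T\eta+|\eta|^2/2.$$
For $\xi\in O$, take $\xi'=\xi-\Pi\xi$ and $\eta=\Pi\xi$ to get $g(\xi)\le|\Pi\xi|^2/2$. Similarly, $\bar g(\xi)\le|\xi-\Pi\xi|^2/2$. Since $g+\bar g=q$, both are equalities.

It follows that $\Lambda\Pi\pm\nabla^2u\succeq0$ a.e. on $O$. For $\eta\in K$, both quadratic forms vanish at $\eta$, which forces $\nabla^2u\,\eta=0$ a.e. The Lipschitz function $\eta^T\nabla u$ is therefore constant on $\operatorname{int}O$. □

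## 3. Construction and Its Analysis

**3.1. Encoding a Convexity System in One Function.** We store linear combinations of the unknowns on parallel slices of $F$. The slices are indexed by the vertices of a cube in new variables $t$. One more variable $r$ carries two copies of all the slices. In the first copy, the lower bounds on certain mixed derivatives in $t$ are active; in the second, the upper bounds are active. Together, the two copies force linear relations among the slices.

**Theorem 3.1.** Consider a convexity system on $B\subset\mathbb R^d$ that includes the condition "$u_1$ is convex". Let $\mathcal G$ be a nonempty family of global solutions that is bounded in $C^2$ on every bounded set. Then, there is a model with exact observations, in some dimension $n>d$, with the following properties:

(i) for every $F\in\mathcal Y$, some solution satisfies $u_1(\xi)=F(\xi,0)$ on $B$;

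(ii) for every $u\in\mathcal G$, some $F\in\mathcal Y\cap C^2$ satisfies $F(\xi,0)=u_1(\xi)$ on $B$;

(iii) there are observation points $z^-,z^+$ such that the box $[z^-,z^+]$ contains $B\times\{0\}$ and all the observation points.

**Proof.** We may assume that the coefficient vectors in (7a) and (7b) are nonzero and integral. Let $\kappa\ge2$ bound $\sum_j|a_j|$ in all these conditions. All constants below are independent of $u\in\mathcal G$.

*Step 1. Truncation.* Choose a smooth nondecreasing $\omega:[0,\infty)\to[0,1]$ with $s\omega'(s)\le1/2$, such that $\omega(|\xi|)=0$ on $B$ and $\omega(s)=1$ for $s\ge\rho$, where $\rho$ is a large integer. Put
$$\psi(\xi):=(1/2)\int_0^{|\xi|}s\,\omega(s)\,ds.$$
The radial and tangential eigenvalues of $\nabla^2\psi$ are $(\omega+s\omega')/2$ and $\omega/2$. Hence
$$0\preceq\nabla^2\psi\preceq(3/4)I.$$
Moreover, $\psi=0$ on $B$, and $q-2\psi$ is a positive constant for $|\xi|\ge\rho$. By dilating $\omega$ and increasing $\rho$, we make this constant rational.

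Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $|\xi|\le\rho+1$ and to $0$ for $|\xi|\ge\rho+2$. For $u\in\mathcal G$, set
$$\tilde u_0:=q-2\psi,\qquad \tilde u_j:=\chi u_j,\quad j\ge1.$$
These functions and their first two derivatives are bounded in norm by a constant $C_0$. Fix an integer $N\ge\max\{\kappa+2,\,2\kappa C_0+1\}$, and put $\epsilon:=1/[N(N-1)]$.

*Step 2. Index sets.* Introduce labels $j^+,j^-$ for $0\le j\le p$, and a blank label $\circ$. Write $\tilde u_{j^\pm}=\pm\tilde u_j$ and $\tilde u_\circ=0$. Let $V$ be the set of pairs $(\lambda,i)$, where $\lambda$ is a label and $i\in\{1,\dots,N\}$ is a slot. The following subsets of $V$, each with at most one label per slot, are called *rows*:

- (R1) a blank in every slot;
- (R2) for each $j\ge0$ and $i\ne i'$, the label $j^+$ in slot $i$, the label $j^-$ in slot $i'$, and blanks elsewhere;
- (R3) for each $i$, nothing in slot $i$ and the label $0^-$ in every other slot;
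- (R4) for each condition (7a), $|a_j|$ copies of $j^{\operatorname{sign}a_j}$ for every $j$, followed by blanks;
- (R5) for each condition (7b), blanks followed by $|a_j|$ copies of $j^{-\operatorname{sign}a_j}$ for every $j$.

Rows of type (R3) have $N-1>\kappa$ nonblank labels. All other rows fill every slot and have at most $\kappa$ nonblank labels. Rows of different types are distinct, and no row properly contains another.

Let $\mathcal D_0$ be the family of all subsets of rows. Let $\mathcal D_1$ be $\mathcal D_0$ without the rows (R5). Both families are closed under taking subsets.

*Step 3. Slices.* For $S\subseteq V$, define

$$\bar g_S:=\psi+(1-|S|/N)\,\tilde u_0+\epsilon\sum_{(\lambda,i)\in S}\tilde u_\lambda.\tag{9}$$

Put $g_S=\bar g_S$ for $S\in\mathcal D_1$, put $g_S=\psi$ for the rows (R5), and put $g_S=q/2$ for $S\notin\mathcal D_0$. The rows (R1)–(R3) have $g_S=\psi$. Every difference $g_S-\psi$ is bounded, together with its first two derivatives. We claim that

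$$0\preceq\nabla^2g_S\preceq I\ \text{ for all }S,\qquad \nabla^2g_S\succeq I/(4N)\ \text{ if }S\text{ is not a row}.\tag{10}$$

This is clear when $g_S=\psi$, when $g_S=q/2$, and for $g_\emptyset=q-\psi$. Three cases remain.

First, let $S$ be a nonempty proper subset of a row that fills every slot. The first two terms of (9) add up to $(1-a)(q-\psi)+a\psi$, with $a=|S|/N$. The Hessian of this sum has its eigenvalues in $[1/N,1-1/N]$. The last term of (9) changes them by at most $\epsilon\kappa C_0\le1/(2N)$.

Second, let $S$ be a proper subset of a row (R3). Then $g_S=(1-a)(q-\psi)+a\psi$, with $a=|S|/(N-1)$. The eigenvalues lie in $[(1-a)/4,1]$, and $1-a\ge1/N$.

Third, let $S$ be a row (R4). For $|\xi|<\rho+1$, the function
$$g_S=(1-2\epsilon a_0)\psi+\epsilon\sum_{j=0}^pa_ju_j$$
is convex. For $|\xi|\ge\rho$, its Hessian is at least $[1/2-1/(2N)]I$. Everywhere, it is at most $[3/4+1/(2N)]I$. This proves (10).

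*Step 4. Assembling the slices.* Fix a smooth nondecreasing $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Taylor's formula, applied to the nonnegative functions $\sigma$ and $1-\sigma$, gives the Glaeser inequality

$$(\sigma')^2\le2\|\sigma''\|_\infty\min\{\sigma,1-\sigma\}.\tag{11}$$

Fix also a smooth $\tau:\mathbb R\to\mathbb R$ with $\tau(s)=s$ on $[0,1]$, with $0\le\tau'\le1$, and with $\tau'$ compactly supported.

For a set function $h$ and $t\in\mathbb R^V$, let
$$\hat h(t):=\sum_{S\subseteq V}h(S)\prod_{\alpha\in S}\sigma(t_\alpha)\prod_{\alpha\notin S}(1-\sigma(t_\alpha)).$$
Thus $\hat h(1_S)=h(S)$, where $1_S$ is the indicator vector of $S$. For distinct $\alpha,\beta\in S$, call
$$h(S)-h(S\setminus\alpha)-h(S\setminus\beta)+h(S\setminus\{\alpha,\beta\})$$
a *second difference with top* $S$. For $\alpha\ne\beta$, the derivative $\partial_\alpha\partial_\beta\hat h$ equals $\sigma'(t_\alpha)\sigma'(t_\beta)$ times a weighted average of second differences.

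For $i=0,1$, let $P_i(S)=0$ if $S\in\mathcal D_i$, and $P_i(S)=4^{|S|}$ otherwise. The second differences of $P_i$ vanish when the top is in $\mathcal D_i$, and are at least $1$ otherwise.

The second differences of $S\mapsto g_S(\xi)$ are bounded in absolute value by an integer $\Lambda$. They vanish when the top is in $\mathcal D_1$. When the top is a row (R5), they equal
$$\psi-\bar g_S=\epsilon\chi\sum_{j\ge1}a_ju_j\ge0.$$
Hence, for every $\xi$, all second differences of $g+\Lambda P_0$ are nonnegative, and all those of $g-\Lambda P_1$ are nonpositive.

Let $G(\xi,t)$ be the function $\hat h(t)$ for $h(S)=g_S(\xi)$. Let the integer $M\ge1$ bound the absolute values of the derivatives $\partial_\alpha\partial_\beta$, $\alpha\ne\beta$, of both $G+\Lambda\hat P_0$ and $G-\Lambda\hat P_1$. Put $\pi(t):=\sum\tau(t_\alpha)\tau(t_\beta)$, summed over unordered pairs of distinct elements of $V$. For an integer $D$ to be chosen, define

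$$\begin{aligned}b(t,r)&:=(1-\sigma(r))(\Lambda\hat P_0-M\pi)+\sigma(r)(M\pi-\Lambda\hat P_1)+D(|t|^2+r^2)/2,\\ F_u(\xi,t,r)&:=G(\xi,t)+b(t,r).\end{aligned}\tag{12}$$

Since $0\le\partial_\alpha\partial_\beta\pi\le1$, the signs found above and (10) give

$$|\partial_{\xi_i}\partial_{\xi_j}F_u|\le1,\qquad |\partial_\alpha\partial_\beta F_u|\le M\ \ (\alpha\ne\beta),\qquad \partial_r\partial_{\xi_j}F_u=0.\tag{13}$$

We now choose $D$ so that $F_u$ is convex. Put
$$\delta(t):=\max_\alpha\min\{\sigma(t_\alpha),1-\sigma(t_\alpha)\}.$$
Take a maximizing $\alpha$, and pair each $S\not\ni\alpha$ with $S\cup\alpha$. At most one set in a pair is a row, so (10) yields
$$\nabla^2_{\xi\xi}G\succeq\delta(t)I/(4N).$$
By (11) and the boundedness of the differences between slices, there is a constant $C_1$ with
$$\|\nabla^2_{\xi t}G\|\le C_1\sqrt{\delta(t)},\qquad \|\nabla^2_{tt}G\|\le C_1.$$
Completing the square shows that $G+(C_1+4NC_1^2)|t|^2/2$ is convex. The first two terms of $b$ depend only on $(t,r)$ and have bounded Hessians. Hence $F_u$ is convex for large $D$.

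*Step 5. The model.* Let the integer $M'\ge1$ bound all entries of $\nabla^2F_u$. We assign intervals to the Hessian entries as follows:

- $[-1,1]$ to the entries $(\xi_i,\xi_j)$;
- $[-M,M]$ to the entries $(t_\alpha,t_\beta)$ with $\alpha\ne\beta$;
- $[0,M']$ to the entries $(r,\xi_j)$;
- $[-M',M']$ to all other entries.

Every sufficiently small positive-definite matrix with positive entries is interior to $\mathcal Y^Q$.

Let $\xi^\infty:=(\rho+2,\dots,\rho+2)$. The observation points are the following:

- (O1) $(\pm\xi^\infty,1_S,r)$, for all $S\subseteq V$ and $r\in\{0,1\}$;
- (O2) $(\xi,1_S,0)$, where $\xi$ is a vertex or the center of $B$, and $S$ is empty or a row of type (R1), (R2), (R3), or (R5);
- (O3) $(\xi^*,1_S,0)$, with $S=\{(j^+,1)\}$ and with $S=\{(\circ,1)\}$, for each condition (7c).

At each of these points, $F_u$ has a rational value that does not depend on $u\in\mathcal G$. We take it as the observed value. The points span the space affinely, and $F_u\in\mathcal Y$ for all $u\in\mathcal G$.

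*Step 6. Decoding.* Now let $F\in\mathcal Y$ be arbitrary, and define
$$h_S(\xi):=F(\xi,1_S,0)-b(1_S,0),\qquad \xi\in B.$$
Each $h_S$ is convex and $C^{1,1}$. By (6), the increment $F(\xi,1_S,1)-F(\xi,1_S,0)$ is nondecreasing in every $\xi_j$. By (O1), it equals $b(1_S,1)-b(1_S,0)$ at both $\pm\xi^\infty$, and hence on the box between them. Therefore,
$$F(\xi,1_S,r)=h_S(\xi)+b(1_S,r),\qquad \xi\in B,\ r\in\{0,1\}.$$

The second differences of $b(1_S,0)$ with top in $\mathcal D_0$ equal $-M$. Those of $b(1_S,1)$ with top in $\mathcal D_1$ equal $M$. By (6), the second differences of $h_S$ are thus nonnegative on $\mathcal D_0$ and zero on $\mathcal D_1$. Induction on $|S|$ gives

$$h_S\ge h_\emptyset+\sum_{\alpha\in S}(h_{\{\alpha\}}-h_\emptyset)\quad\text{for }S\in\mathcal D_0,\ \text{ with equality for }S\in\mathcal D_1.\tag{14}$$

The function $q-h_\emptyset$ is separately convex, because of the upper bounds on the entries $(\xi_j,\xi_j)$. Lemma 2.3 and (O2) show that $h_\emptyset=q$, and that $h_S=0$ for the rows (R1), (R2), (R3), and (R5).

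Put $d_{\lambda,i}:=h_{\{(\lambda,i)\}}-h_{\{(\circ,i)\}}$. Subtracting (14) for the row (R1), we obtain, for every row $S$ that fills all slots,

$$h_S\ge\sum_{(\lambda,i)\in S}d_{\lambda,i},\quad\text{with equality unless }S\text{ has type (R5)}.\tag{15}$$

The rows (R2) give $d_{j^+,i}=-d_{j^-,i'}$ whenever $i\ne i'$. Since $N\ge3$, there are functions $u_0,\dots,u_p$ on $B$ with $d_{j^\pm,i}=\pm\epsilon u_j$ for every $i$.

Comparing (14) for the rows (R3) and (R1) gives
$$h_\emptyset-h_{\{(\circ,i)\}}=(N-1)\epsilon u_0.$$
Sum over $i$. By (14) for the row (R1), the left-hand sides add up to $q$. Hence $u_0=q$.

For a row (R4), relation (15) identifies $\epsilon\sum_ja_ju_j$ with the convex function $h_S$, which proves (7a). For a row (R5), it reads $0\ge-\epsilon\sum_ja_ju_j$, which proves (7b). The observations (O3) give (7c). Thus $(u_1,\dots,u_p)$ is a solution.

Finally, let $J$ be the row of the condition "$u_1$ is convex". Both for the decoded function $F$ and for the functions $F_u$, we have
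$$F(\xi,1_J,0)=b(1_J,0)+\epsilon u_1(\xi),\qquad \xi\in B.$$
Move the origin to $(0,1_J,0)$, subtract the constant $b(1_J,0)$, and divide the functions and the bounds by $\epsilon$. This gives (i) and (ii). For (iii), take the translates of $(-\xi^\infty,0,0)$ and $(\xi^\infty,1_V,1)$. □

**3.2. Encoding Affine Substitutions.** Condition (7b) compares different functions at one point, whereas (8a) compares values at different points. To pass from one to the other, we double the variables. The expression $w(x)+w(x')-2w((x+x')/2)$ vanishes to second order on the diagonal, so it can be confined by a smooth convex function that vanishes there.

**Theorem 3.2.** Given a substitution system and a regular family of its solutions, there is a model with exact observations that has the following properties:

(i) for every $F\in\mathcal Y$, some solution satisfies $w_1(x)=F(x,0)$ on $\operatorname{int}W$;

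(ii) for every member of the family, some $F\in\mathcal Y\cap C^2$ satisfies $F(x,0)=w_1(x)$ on $W$;

(iii) the box between two of the observation points contains $W\times\{0\}$ and all the observation points.

**Proof.** We build a convexity system in $\xi=(x,s)\in\mathbb R^{2\ell}$. Let $O=W\times W$, and let $B$ contain the circumscribed ball of $O$ in its interior. Along with each unknown, we state its intended value for a member $w$ of the family. The intended values will form the global solutions required by Theorem 3.1. Throughout, $\Lambda$ is a sufficiently large integer, independent of $w$.

For each $j$, and for each term $w_j(Ts)$ that occurs in the system, introduce unknowns with the intended values

$$u_j=w_j(x),\qquad u_{j,T}=w_j(Ts),\qquad m_{j,T}=w_j\big((x+Ts)/2\big).\tag{16}$$

We require $u_1$ to be convex.

*Invariance.* Let $T_0$ be the linear part of $T$. The functions in (16) are invariant under the subspaces
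$$\{0\}\times\mathbb R^\ell,\qquad \mathbb R^\ell\times\{0\},\qquad \{(-T_0\eta,\eta):\eta\in\mathbb R^\ell\},$$
respectively. The first vanishes at $\xi^*=(0,0)$, and the other two vanish at $\xi^*=(0,s_T)$.

For each such unknown $u$, with subspace $K$, introduce an unknown $g$ and impose conditions (i) and (ii) of Lemma 2.4. They have the forms (7a) and (7c). Require also that $u$ vanish at $\xi^*$ and at $\xi^*+\eta$, where $\eta$ runs through a rational basis of $K$ short enough to keep these points in $\operatorname{int}O$. By Lemma 2.4, in every solution the derivatives of $u$ along $K$ are constant on $\operatorname{int}O$, and hence zero.

The intended value $g=|\Pi\xi|^2/2$ satisfies these conditions globally. Indeed, the Hessian of the intended $u$ is bounded and annihilates $K$.

*Substitution.* For each term $w_j(Ts)$, introduce an unknown $h$. Require it to be convex, to vanish at the vertices of the polytope
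$$\Gamma_T:=\{(Ts,s):\ s\in W,\ Ts\in W\},$$
and to satisfy

$$h\pm(u_j+u_{j,T}-2m_{j,T})\ge0.\tag{17}$$

By Taylor's formula, the intended value $h=\Lambda|x-Ts|^2$ satisfies (17) globally.

Consider any solution. On $\operatorname{int}O$, the function $u_j$ depends only on $x$; call it $w_j(x)$. The function $u_{j,T}$ depends only on $s$. Convexity gives $h\le0$ on $\Gamma_T$, so both nonnegative functions in (17) vanish there. Since $\Gamma_T\subset\operatorname{int}B$, their gradients vanish as well. Hence
$$\nabla(u_j+u_{j,T}-2m_{j,T})=0\quad\text{on }\Gamma_T.$$

Let $s,Ts\in\operatorname{int}W$, and take the derivative at $(Ts,s)$ in the direction $(-T_0\eta,\eta)$. The term $m_{j,T}$ drops out, and we get
$$\nabla u_{j,T}(s)=T_0^T\nabla w_j(Ts).$$
These points $s$ form an open convex set that contains $s_T$, and $u_{j,T}(s_T)=w_j(0)=0$. Therefore,

$$u_{j,T}(s)=w_j(Ts)\qquad\text{whenever }s,Ts\in\operatorname{int}W.\tag{18}$$

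*The conditions of the system.* For a condition (8a), with $R=R_1\times\dots\times R_\ell$, introduce a convex unknown $h_R$ that vanishes at the vertices of $\{0\}\times R$. Require
$$\sum_ia_iu_{j_i,T_i}+h_R\ge0.$$
Since $h_R\le0$ on $\{0\}\times R$, this and (18) imply (8a). The intended value is
$$h_R=\Lambda\sum_i\operatorname{dist}(s_i,R_i)^3,$$
which is convex and $C^2$. It satisfies the inequality globally, because the other terms have a nonnegative sum on a fixed neighborhood of $R$ and grow at most quadratically.

For a condition (8b), introduce an unknown equal to $\sum_ia_iu_{j_i,T_i}$, by two conditions (7b), and prescribe its value at $0$.

Every solution of the convexity system now yields a solution of the substitution system. The intended values form a family of global solutions that is bounded in $C^2$ on bounded sets. Theorem 3.1 completes the proof. □

**3.3. Universality of the Model.** We can now characterize the families of quadratic objectives that a model can produce.

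**Theorem 3.3.** Let $\mathcal C\subset\mathbb R^k\times\mathcal S^k_+$ be nonempty, compact, and convex. The following statements are equivalent:

(a) $\mathcal C$ is effective;

(b) there is a model, in some dimension $n\ge k$, for which
$$\{F(\cdot,0)|_{[0,1]^k}:F\in\mathcal Y\}=\{\phi(\cdot,c,Q)|_{[0,1]^k}:(c,Q)\in\mathcal C\}.$$

When they hold, the model can be chosen with exact observations, and so that every function on the right extends to a $C^2$ member of $\mathcal Y$.

**Proof.** Let $x^1,\dots,x^\nu$ be the points $e_i/2$, $e_i$, and $e_i+e_j$, $i<j$, of $\mathbb R^k$. The values of $\phi(\cdot,c,Q)$ at these points determine $(c,Q)$ through a rational linear isomorphism. Hence (b) implies (a) by Lemma 2.2.

Assume (a), and write
$$y=(1,\phi(x^1,c,Q),\dots,\phi(x^\nu,c,Q)).$$
There is a computable sequence $a^0,a^1,\dots$ in $\mathbb Z^{\nu+1}$ such that

$$(c,Q)\in\mathcal C\iff(a^i)^Ty\ge0\ \text{ for all }i.\tag{19}$$

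Zero vectors can be inserted to make the sequence infinite. We will construct a substitution system that enforces (19).

*Step 1. The machine.* We use a deterministic Turing machine with a two-sided tape, an initial state $\mathrm I$, and a halting state $\mathrm H$. Each transition moves the head and emits a vector $o\in\mathbb Z^{\nu+1}$, which is zero or a signed unit vector.

The machine reads the number $i$ of consecutive symbols $1$ starting at the head. It then computes $a^i$, emits vectors whose sum is $a^i$, and halts. It keeps end markers around its work area and overwrites each cell that it adds to that area. Consequently, on *every* initial tape, it either runs forever or halts with total output equal to some $a^i$. Each $a^i$ occurs for some tape.

Identify the tape symbols with the digits $1,3,\dots,\beta-2$ in an odd base $\beta$. The intervals $I_\gamma:=[\gamma/\beta,(\gamma+1)/\beta]$ are pairwise disjoint and lie in $(0,1)$. Encode a tape $(\gamma_i)_{i\in\mathbb Z}$, with the head at position $0$, by the point
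$$s=(s_1,s_2)=(0.\gamma_{-1}\gamma_{-2}\dots,\ \ 0.\gamma_0\gamma_1\dots),$$
written in base $\beta$. Suppose that the state is $\mu\ne\mathrm H$, that $s\in R=I_\gamma\times I_{\gamma'}$, and that the machine writes $\gamma''$. The next tape is encoded by

$$Ts=\begin{cases}\big((\gamma''+s_1)/\beta,\ \ \beta s_2-\gamma'\big),&\text{for a move to the right},\\[2pt] \big(\beta s_1-\gamma,\ \ [\gamma+s_2+(\gamma''-\gamma')/\beta]/\beta\big),&\text{for a move to the left}.\end{cases}\tag{20}$$

Thus each pair $(\mu,R)$ determines an invertible affine map $T$, a next state $\mu'$, and an output $o$.

*Step 2. The system.* The unknowns are a function $w_1$ on $\mathbb R^k$ and, for every state $\mu$, functions $v_\mu:\mathbb R^2\to\mathbb R^{\nu+1}$ and $p_\mu:\mathbb R^2\to\mathbb R$. For every pair $(\mu,R)$ as above, we require

$$v_\mu(s)=\theta v_{\mu'}(Ts),\qquad p_\mu(s)=\theta\big[p_{\mu'}(Ts)+o^Tv_{\mu'}(Ts)\big],\qquad s\in R.\tag{21a}$$

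The rational number $\theta\in(0,1)$ will be fixed in Step 3. With $J:=[1/\beta,1-1/\beta]^2$, the remaining conditions are

$$p_{\mathrm H}(s)=0,\qquad v_{\mathrm H}(s)=v_{\mathrm H}(s'),\qquad s,s'\in J,\tag{21b}$$

$$v_{\mathrm H}(1/2,1/2)=(1,w_1(x^1),\dots,w_1(x^\nu)),\tag{21c}$$

$$p_{\mathrm I}(s)\ge0,\qquad s\in[0,1]^2,\tag{21d}$$

$$w_1(x+3\eta)-3w_1(x+2\eta)+3w_1(x+\eta)-w_1(x)=0,\qquad x,\eta\in[-2,2]^k.\tag{21e}$$

Condition (21c) has the form (8b). The others are conditions (8a) or pairs of such conditions.

Consider any solution. By (21e), the mollifications of $w_1$ have vanishing third derivatives near $[0,1]^k$. Since $w_1(0)=0$, we get $w_1=\phi(\cdot,c,Q)$ on $[0,1]^k$ for some $(c,Q)$. By (21b) and (21c), $v_{\mathrm H}=y$ on $J$.

Suppose that a configuration $(\mu,s)$ halts after $t$ steps, with total output $a$. Induction on $t$ in (21a) gives
$$v_\mu(s)=\theta^ty,\qquad p_\mu(s)=\theta^ta^Ty.$$
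Hence (21d) implies $(a^i)^Ty\ge0$ for every $i$, and $(c,Q)\in\mathcal C$.

*Step 3. A regular family.* Let $\tilde I_\gamma$ be the open $1/(3\beta)$-neighborhood of $I_\gamma$. These intervals are still pairwise disjoint and contained in $(0,1)$. For $R=I_\gamma\times I_{\gamma'}$, choose a smooth $\chi_R:\mathbb R^2\to[0,1]$ that equals $1$ near $R$ and is supported in $\tilde R:=\tilde I_\gamma\times\tilde I_{\gamma'}$. Choose also a smooth $\chi_{\mathrm H}\ge0$ that equals $1$ near $J$ and is supported in $(0,1)^2$.

Given $(c,Q)\in\mathcal C$, put
$$w_1=\phi(\cdot,c,Q),\qquad v_{\mathrm H}=\chi_{\mathrm H}\,y,\qquad p_{\mathrm H}=0.$$
For $\mu\ne\mathrm H$, consider the equations

$$v_\mu=\theta\sum_R\chi_R\cdot(v_{\mu'}\circ T),\qquad p_\mu=\theta\sum_R\chi_R\cdot\big((p_{\mu'}+o^Tv_{\mu'})\circ T\big).\tag{22}$$

Without the factor $\theta$, the right-hand sides define a fixed bounded linear operator on tuples of $C^2$ functions that are bounded together with their first two derivatives. Fix $\theta$ so small that (22) is a contraction. Its solution depends linearly on $y$, and is therefore bounded in $C^2(\mathbb R^2)$ uniformly over $\mathcal C$.

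All these functions vanish at $0$ and satisfy (21c). They satisfy (21a), (21b), and (21e) on fixed neighborhoods of the respective boxes. It remains to prove that $p_{\mathrm I}\ge0$ on all of $\mathbb R^2$, including the points that are not codes of tapes.

For this purpose, assign an infinite string of symbols to every real number $s$. If $s\in\tilde I_\gamma$, the string is $\gamma$ followed by the string of $\beta s-\gamma$. If $s$ lies in no $\tilde I_\gamma$, the string is $111\dots$. Three facts follow:

- If $s\in\tilde I_\gamma$, then passing to $\beta s-\gamma$ deletes the first symbol.
- If $s\in[0,1]$, then passing to $(\gamma+s)/\beta$ prefixes the symbol $\gamma$.
- If $s\in\tilde I_{\gamma'}$, then $s+(\gamma''-\gamma')/\beta$ lies in $\tilde I_{\gamma''}$, and its string is that of $s$ with the first symbol replaced by $\gamma''$.

Every point of $\mathbb R^2$ now describes a tape. On all of $\tilde R$, the map (20) performs exactly one step of the machine on that tape.

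Start from $(\mathrm I,s)$ and iterate (22). At most one term of each sum is nonzero. If the point leaves all the rectangles $\tilde R$ before the machine halts, then $p_{\mathrm I}(s)=0$. If the iteration never ends, then $|p_{\mathrm I}(s)|=O(t\theta^t)$ as $t\to\infty$, so again $p_{\mathrm I}(s)=0$. Otherwise, the iteration follows a halting run on some tape. Then $p_{\mathrm I}(s)$ is a nonnegative multiple of some $(a^i)^Ty$, which is nonnegative by (19).

We have obtained a regular family indexed by $\mathcal C$. Theorem 3.2, together with Step 2, gives (b) and the additional assertions. □

## 4. Application: Unsolvable Robust Optimization Problems

The dimension in Theorem 3.3 depends on $\mathcal C$. We first remove this dependence for sets of bounded size. Let $\mathcal C_0$ be the set of pairs in $\mathbb R^k\times\mathcal S^k_+$ with all entries in $[-1,1]$. Number the programs that print linear inequalities by $i=1,2,\dots$. Let $\mathcal C_i$ be the possibly empty part of $\mathcal C_0$ that satisfies the inequalities printed by program $i$.

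**Theorem 4.1.** For each $k$, there is one model with exact observations that has the following property. For every $i\ge1$, after the two observations

$$F(e_{k+1})=1/i,\qquad F(e_{k+2})=1/i^2\tag{23}$$

are added, the restrictions of the members of $\mathcal Y$ to $[0,1]^k\times\{0\}$ are exactly the functions $\phi(\cdot,c,Q)$ with $(c,Q)\in\mathcal C_i$.

**Proof.** Write each printed inequality as $L(c,Q)\ge0$, with $L$ affine and scaled so that $L\ge-1$ on $\mathcal C_0$. Let $\mathcal U$ consist of the tuples $(c,Q,\alpha,\beta)$ with $(c,Q)\in\mathcal C_0$ and $\alpha^2\le\beta\le\alpha$ such that

$$L(c,Q)+j^2(j+1)^2\,(\beta-2\alpha/j+1/j^2)\ge0\tag{24}$$

for every $j$ and every $L$ printed by program $j$. The conditions $Q\succeq0$ and $\alpha^2\le\beta$ are computable lists of linear inequalities, so $\mathcal U$ is effective.

At $(\alpha,\beta)=(1/i,1/i^2)$, the second term of (24) is $0$ for $j=i$ and at least $1$ for $j\ne i$. The fiber of $\mathcal U$ over this point is therefore $\mathcal C_i$. In particular, $\mathcal U\ne\emptyset$. Apply Theorem 3.3 to the family
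$$\phi(x,c,Q)+\alpha x_{k+1}+\beta x_{k+2},\qquad (c,Q,\alpha,\beta)\in\mathcal U,$$
of quadratics in $k+2$ variables. The observations (23) select the required fiber. □

**Corollary 4.1.** There are a fixed dimension $n$, fixed bounds $Q^L<Q^U$, and fixed points $z_1,\dots,z_m$ such that the following statements hold for exact observations $F(z_j)=v_j$ and $\mathcal X=[0,1]^n$.

(a) No algorithm decides, given $v\in\mathbb Q^m$, whether $\mathcal Y\ne\emptyset$.

(b) The set of $v\in\mathbb R^m$ with $\mathcal Y\ne\emptyset$ is not semialgebraic. In particular, it has no semidefinite representation of any size.

(c) No algorithm finds, for every $v\in\mathbb Q^m$ with $\mathcal Y\ne\emptyset$, a point $x\in\mathcal X$ with $f(x)\le\min_{\mathcal X}f+1/3$.

(d) For some $v\in\mathbb Q^m$, problem (5) has a unique solution, and neither this solution nor the optimal value is computable.

**Proof.** Use Theorem 4.1 with $k=1$.

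(a) From a Turing machine, one can compute the index $i$ of a program that simulates it and prints $-1\ge0$ if it halts. With the observations (23), $\mathcal Y$ is empty exactly when the machine halts.

(b) Consider the real numbers $s$ for which the added observations $F(e_2)=s$, $F(e_3)=s^2$ are consistent. This set contains $1/i$ for infinitely many $i$, and omits $1/i$ for infinitely many $i$. It is not a finite union of intervals and points.

For (c) and (d), we add $\Lambda\sum_{j\ge2}x_j$ to all functions, and shift the observed values accordingly. By Lemma 2.2, one integer $\Lambda$ makes $\partial_jF\ge1$ on $\mathcal X$ for all $j\ge2$, all admissible $F$, and all $i$. Then, on $\mathcal X$,

$$f(x)\ge f(x_1e_1)+\sum_{j\ge2}x_j,\qquad f(x_1e_1)=\max_{(c,Q)\in\mathcal C_i}\ (cx_1+Qx_1^2/2).\tag{25}$$

(c) Let program $i$ print $Q\le0$, simulate a given machine, and print $c\le-1$ if the machine halts. Then $\mathcal C_i\ne\emptyset$. We have $f(x_1e_1)=-x_1$ if the machine halts, and $f(x_1e_1)=x_1$ otherwise. By (25), a point with the stated accuracy has $x_1\ge2/3$ in the first case and $x_1\le1/3$ in the second.

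(d) We use a number of the kind introduced by Specker (Ref. 17). Let $\Omega=\sum4^{-j}$, summed over the indices $j\ge1$ of the machines that halt. This number is not computable, because its digits decide the halting problem. Let program $i$ print $Q\ge1$, and print $c\le-\Omega'$ for each partial sum $\Omega'$ found by running all machines in parallel. Then
$$f(x_1e_1)=x_1^2/2-\Omega x_1.$$
By (25), the unique solution is $\Omega e_1$, and the optimal value is $-\Omega^2/2$. □

Parts (c) and (d) use exact observations. Call a model *strictly feasible* if some $F\in\mathcal Y$ satisfies $v_j^L<F(z_j)<v_j^U$ for all $j$. This assumption restores approximation, but it does not restore decidability.

**Theorem 4.2.**

(a) There is an algorithm that, given a strictly feasible model, a nonempty rational polytope $\mathcal X$, and a rational $\epsilon>0$, finds $x\in\mathcal X$ with $f(x)\le\min_{\mathcal X}f+\epsilon$.

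(b) There is a computable sequence of strictly feasible models, with common dimension, bounds, and observation points, and there are a rational point $\bar x$ and a rational number $\bar v$, such that no algorithm decides for which of these models $f(\bar x)<\bar v$.

**Proof.** (a) Lemma 2.2 gives a computable Lipschitz constant for $f$ on $\mathcal X$. It therefore suffices to approximate $f(x)$ at the points of a finite rational net. The polytopes of Lemma 2.2 provide upper bounds that converge to $f(x)$. We construct convergent lower bounds.

Find a rational interior point $Q^0$ of $\mathcal Y^Q$, and put $q^0(z)=z^TQ^0z/2$. Enumerate the functions $q^0+h$, where $h$ is a finite rational combination of tensor-product cubic B-splines on a dyadic grid. Such a function has finitely many polynomial pieces, so its membership in $\mathcal Y$ is decidable by the Tarski decision procedure for the real field. We claim that the members of $\mathcal Y$ found in this way have values at $x$ arbitrarily close to $f(x)$.

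Take any $F\in\mathcal Y$. Mix it with a small multiple of a strictly feasible function, mix the result with a still smaller multiple of $q^0$, and mollify. With an arbitrarily small change at $x$, we obtain a smooth $F$ that satisfies the observations strictly. Its Hessian lies in a compact convex subset of $\operatorname{int}\mathcal Y^Q$ that contains $Q^0$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\zeta_L(z)=\zeta(\log(1+|z|^2)/L)$. Its first and second derivatives are $O(L^{-1}(1+|z|)^{-1})$ and $O(L^{-1}(1+|z|)^{-2})$. Hence, uniformly in $z$,
$$\nabla^2\big[q^0+\zeta_L(F-q^0)\big]=\zeta_L\nabla^2F+(1-\zeta_L)Q^0+O(1/L).$$
For large $L$, this function agrees with $F$ at $x$ and at all $z_j$, and it satisfies all constraints with a uniform margin. The compactly supported smooth function $\zeta_L(F-q^0)$ can be approximated in $C^2$ by the splines above. This proves the claim. The algorithm stops when the upper and lower bounds are close enough.

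(b) Take the models used for Corollary 4.1(a), with the exact values $v_j$ at the points $z_j$, including (23). By Theorem 3.2(iii), all the $z_j$ lie between two of them, $z^-$ and $z^+$. The value $v^+$ observed at $z^+$ does not depend on the index $i$.

Add a variable $s$, and assign the interval $[0,1]$ to every new Hessian entry. The new set $\mathcal Y^Q$ still has nonempty interior. For a large integer $L$, replace the observations by

$$\begin{aligned}&F(z_j,0)\in[-L,v_j],\qquad F(z_j,1)\in[v_j,L],\qquad\text{for }z_j\ne z^+,\\ &F(z^+,1)\in[-L,v^+].\end{aligned}\tag{26}$$

Let $e$ be the vector of ones, and choose $0<\delta<\min_{z_j\ne z^+}e^T(z^+-z_j)$. With $q^0$ as in (a) for the original bounds, the function
$$q^0(z)+\Lambda\,[e^T(z^+-z)-\delta]-\Lambda'(1-s)$$
satisfies (26) strictly when $\Lambda$, $\Lambda'$, and $L$ are chosen large, in this order. One choice works for all $i$, since the values $v_j$ are bounded. The new models are thus strictly feasible.

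We claim that $f(z^+,0)\ge v^+$ if and only if the original model is consistent. An original interpolant, extended independently of $s$, satisfies (26) and has the value $v^+$ at $(z^+,0)$.

Conversely, the maximum defining $f(z^+,0)$ is attained, by Lemma 2.2. Suppose that an admissible $F$ has $F(z^+,0)\ge v^+$. The increment $F(z,1)-F(z,0)$ is nondecreasing in $z$. It is nonnegative at $z^-$ and nonpositive at $z^+$, so it vanishes on $[z^-,z^+]$. Together with (26), this gives $F(z_j,0)=v_j$ for every $j$. Hence $F(\cdot,0)$ is an original interpolant.

The result follows from the proof of Corollary 4.1(a), with $\bar x=(z^+,0)$ and $\bar v=v^+$. □

## 5. Comments and Conclusions

The intersection of a matrix interval with the semidefinite cone is a tractable uncertainty set when the objective is quadratic, or when the objective has been measured at a single point. With finitely many observations of a nonquadratic objective, suitable sets of this kind can express every effective convex family of convex quadratics that vanish at the origin. The adversary's problem remains convex throughout, and its input remains a finite list of rational numbers.

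The result also limits the search for exact interpolation conditions of the kind proved in Ref. 5. Semialgebraic conditions on values and gradients would project to semialgebraic conditions on values. Corollary 4.1(b) therefore rules them out for one fixed class of smooth convex functions, at one fixed set of points. A modeler who wants an exact finite formulation for a general convex cost can bound its Hessian between multiples of the identity in the semidefinite order. Entrywise bounds do not admit such a formulation in general.

The dimension in our construction is very large, and the bounds $Q^L,Q^U$ are chosen for the purpose. We do not know the least dimension in which undecidability occurs. The proof uses bounds on mixed derivatives in an essential way, so it does not settle the case where only the diagonal of the Hessian is bounded. Finally, Theorem 4.2(a) gives no running-time bound, and the complexity of approximation for strictly feasible models is not determined here.
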